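# The One-Round Communication Complexity of the Optimal Value in Distributed Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Arjevani and Shamir showed that one round of communication cannot produce a good minimizer of an average of strongly convex quadratics on $\mathbb R^d$ unless $\Omega(d^2)$ bits are sent. We ask whether one round can determine the minimum *value*. At every fixed accuracy $\epsilon$, this takes polynomially fewer bits. For two machines the complexity is $\Theta(d^{2-1/k})$ whenever $\epsilon_k<\epsilon<\epsilon_{k-1}$, where $(\epsilon_k)$ is an explicit geometric sequence. The lower bound holds for arbitrary randomized messages. For $\lambda$-strongly convex functions with $\delta$-related Hessians, $k$ has order $\sqrt{\delta/\lambda}\log(1/\lambda\epsilon)$. Thus the quantity that governs the number of rounds for finding a minimizer also governs the exponent for estimating the minimum in one round.

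## 1 Introduction

Suppose that each of $m$ machines holds a quadratic function on $\mathbb R^d$, and that we are interested in their average:

$$F(w)=\frac1m\sum_{i=1}^mF_i(w),\qquad F_i(w)=\tfrac12w^\top A_iw-b_i^\top w,\qquad \lambda I\preceq A_i\preceq LI. \tag{1}$$

Arjevani and Shamir [3] identified two obstacles to minimizing $F$. First, algorithms that obey a span condition need on the order of $\sqrt{\delta/\lambda}\log(1/\epsilon)$ rounds, where $\delta$ bounds the differences between the local functions. Second, an arbitrary algorithm with one round needs $\Omega(d^2)$ bits, even when $L/\lambda=9$. That is essentially the cost of transmitting a Hessian.

Sometimes we only need the number

$$\Delta=F(0)-\min_wF(w).$$

If the origin is the model currently in use, then $\Delta$ measures how much could be gained by joint training. The machines may want to know this before they start a long interactive computation. Can they learn it in one round, without exchanging Hessians?

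The one-round bound of [3] does not settle this, since its proof reads $\Omega(d)$ bits from the returned vector. The only bounds we know for the value are the easy ones, $\Omega(d)$ and $\tilde O(d^2)$. We show that the answer passes through infinitely many exponents between them. Let

$$\kappa=\frac L\lambda,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \epsilon_k=\frac{\kappa-1}{\kappa+1}\cdot\frac{\rho^{2k}}{4\lambda}=\frac{\rho^{2k+1}}{2\lambda(1+\rho^2)}. \tag{2}$$

Under the normalization of Sec. 2, our results are as follows.

- **Two machines.** Estimating $\Delta$ in one round to error $\epsilon\in(\epsilon_k,\epsilon_{k-1})$ takes $\Theta(d^{2-1/k})$ bits. There are no logarithmic gaps and no structural assumptions on the algorithm.
- **More machines and rounds.** For any number of machines, $T$ rounds and $O(d^{2-1/k})$ bits achieve any error above $(1+1/\kappa)\epsilon_{kT}$. For $T=1$ and even $m$, this threshold is optimal up to the factor $1+1/\kappa$.
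- **Related functions.** For $\delta$-related Hessians with $\delta\ge\lambda$ and small $\lambda\epsilon$, the one-round exponent is $2-\Theta(1/R)$, where $R=\sqrt{\delta/\lambda}\log(1/\lambda\epsilon)$.

The main technical step is a tight one-way lower bound for interleaved products of rotations (Thm. 3).

### Related Work

Bounds on the total communication of distributed optimization [7, 12, 19] mainly concern finding a solution. Alimisis, Davies and Alistarh [1] estimate the minimum, but only after computing a minimizer interactively. Sketching a positive semidefinite form for a single query takes about $d$ bits [2], which is the analogue of our case $k=1$.

The closest result in spirit is due to Kong and Valiant [11]. They estimate the optimal risk of linear regression from $d^{1-1/k}$ samples, where $k$ grows with the accuracy, and they prove corresponding sample lower bounds. Our algorithms use their approach, also found in [14]: approximate by a polynomial, then estimate each monomial from independent unbiased sketches. Trading passes against the exponent has a precedent for Schatten norms [5]. Yang [21] recently proved nearly quadratic lower bounds for linear sketches and turnstile estimation of Schatten norms, using moment matching and random rotations. These lower bounds do not cover a machine that sees its entire Hessian and sends an arbitrary function of it.

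For arbitrary one-way messages, Boolean hidden hypermatching [20] gives bounds of the form $d^{1-1/k}$, with applications to spectral sums of sparse matrices [15]. Such bounds are below the cost of one gradient. Interleaved products over finite groups were studied by Gowers and Viola [8], from whom we borrow the reduction of a collision probability to a product of conjugacy classes. Harmonic analysis on spheres and compact groups yields communication bounds of order up to $\sqrt d$ in [4, 9, 10]. The work [4] does so through the level inequalities of [6]. Messages of nearly quadratic length call for a different estimate, which we prove in Lemma 3.

## 2 Notation and Framework

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A *contraction* is a matrix of spectral norm at most one. Logarithms are natural.

Let $H$ and $g$ be the averages of the $A_i$ and of the $b_i$, so that

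$$\Delta=\tfrac12g^\top H^{-1}g.$$

Throughout, $L>\lambda>0$, $\|g\|\le1$ and $\|b_i\|\le2$. Any larger constant in place of $2$ gives the same results. Since $\log(1/\rho)=2\operatorname{artanh}(1/\sqrt\kappa)$, we have

$$\log\frac1\rho\ge\frac2{\sqrt\kappa}\quad\text{for all }\kappa>1,\qquad \log\frac1\rho\le\frac{5}{2\sqrt\kappa}\quad\text{for }\kappa\ge2. \tag{3}$$

We use the communication model of [3]. In each round the machines simultaneously broadcast messages of prescribed lengths, and local computation is free. At the end, a designated machine outputs a number $\hat\Delta$. When $m=2$, this is machine 2.

The *cost* of an algorithm is the total number of bits broadcast. It has *accuracy* $\epsilon$ if $|\hat\Delta-\Delta|\le\epsilon$ with probability at least $2/3$ on every input. Shared randomness is allowed unless stated otherwise. Constants in asymptotic bounds on the cost may depend on every parameter except $d$.

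## 3 One Round of Communication

### 3.1 Upper Bound

**Theorem 1.** *Let $m=2$, $k\ge1$ and $\epsilon>\epsilon_k$. There is a one-round algorithm with accuracy $\epsilon$ and cost $O(d^{2-1/k})$. It uses only private randomness.*

All proofs are in Appendix A. For this theorem, we replace $A_1,A_2$ by normalized Cayley transforms $X,Y$, as in Peaceman–Rachford splitting [18]. We then approximate $(A_1+A_2)^{-1}$ to within $\epsilon_k$ by an expression of degree $k$ in $X$. Machine 1 sends the products of $X$ with $O(d^{1-1/k})$ random vectors. These reveal a vanishing fraction of $X$, but they suffice to estimate a scalar of degree $k$.

### 3.2 Lower Bound

The next theorem shows that both the exponents and the thresholds are optimal.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $c>0$, depending only on $\gamma$, with the following property. For any even $m$, any $k\ge1$ and any $d\ge k/c$, every one-round algorithm with accuracy $(1-\gamma)\epsilon_{k-1}$ has cost at least $c\,(d/k)^{2-1/k}$.*

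**Corollary 1.** *For two machines, $k\ge1$ and $\epsilon_k<\epsilon<\epsilon_{k-1}$, the optimal one-round cost of accuracy $\epsilon$ is $\Theta(d^{2-1/k})$.*

For example, take $\kappa=9$, where [3] shows that finding a good minimizer costs $\Omega(d^2)$ bits. Then $\epsilon_k=4^{-k}/(5\lambda)$, and the first steps are:

| $\lambda\epsilon$ | $(\frac1{20},\frac15)$ | $(\frac1{80},\frac1{20})$ | $(\frac1{320},\frac1{80})$ | $(\frac1{1280},\frac1{320})$ |
|---|---|---|---|---|
| cost | $\Theta(d)$ | $\Theta(d^{3/2})$ | $\Theta(d^{5/3})$ | $\Theta(d^{7/4})$ |

Thm. 2 also allows $k$ to grow with $d$. Taking $k=\lceil\log d\rceil$ and using (3), we see that for $\kappa\ge2$, accuracy $d^{-5/\sqrt\kappa}/(24\lambda)$ already costs $\Omega(d^2/\log^2d)$ bits.

We derive Thm. 2 from the following problem. Let $U_1,\dots,U_k,V_1,\dots,V_{k-1}$ be Haar distributed on $SO(n)$. Let $x,z$ be standard Gaussian vectors in $\mathbb R^n$, and let $\sigma$ be a uniform sign. All of these are independent. Put

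$$W=U_kV_{k-1}U_{k-1}\cdots V_1U_1,\qquad y=\sigma\eta\,Wx+\sqrt{1-\eta^2}\,z. \tag{4}$$

Alice holds the $U_i$. Bob holds the $V_i$, $x$ and $y$. Alice sends one message, and Bob must guess $\sigma$.

**Theorem 3.** *For every $\eta\in[\frac12,1)$ there are $c_\eta>0$ and $n_\eta$ such that for all $k\ge2$ and $n\ge n_\eta$, guessing $\sigma$ with probability at least $0.6$ requires a message of at least $c_\eta n^{2-1/k}$ bits.*

The reduction starts from the chain construction of [3], in which the machines own alternate links. We place a rotation on each link and modify the first link. The value $\Delta$ then becomes a known constant plus $\epsilon_{k-1}$ times the normalized correlation of $y$ and $Wx$.

To prove Thm. 3, we expand Bob's advantage in spherical harmonics. The term of degree one gives the threshold $n^{2-1/k}$. The difficulty is to show that higher degrees do not help. We control all degrees together through their generating function, which is an inverse determinant. Its expectation is bounded by applying concentration of measure twice, first to bound a gradient and then to bound the function itself.

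The restriction to quadratics cannot be dropped.

**Proposition 1.** *Let $m=2$, and allow all $\lambda$-strongly convex, $L$-smooth local functions with $F_i(0)=0$, $\|\nabla F_i(0)\|\le2$ and $\|\nabla F(0)\|\le1$. For some $\epsilon=\epsilon(\lambda,L)>0$, accuracy $\epsilon$ in one round costs $2^{\Omega(d)}$ bits.*

## 4 More Machines and More Rounds

**Theorem 4.** *For any $m,k,T\ge1$ and any $\epsilon>(1+1/\kappa)\epsilon_{kT}$, there is a $T$-round algorithm with accuracy $\epsilon$ and cost $O(d^{2-1/k})$.*

Taking $T=1$, we find that for every even $m$ the one-round cost is $\Theta(d^{2-1/k})$ when $(1+1/\kappa)\epsilon_k<\epsilon<\epsilon_{k-1}$. This interval is nonempty because $(1+1/\kappa)\rho^2<1$. For general $T$, the number of rounds and the parameter $k$ multiply. By (3), any $T\ge\sqrt\kappa\log(1/\lambda\epsilon)/(4k)$ suffices.

Finally, we consider similar local functions. Following [3], we call the Hessians *$\delta$-related* if $\|A_i-A_j\|\le\delta$ for all $i,j$. The definition in [3] also constrains the linear terms. That constraint can be met by scaling all the $b_i$, which only rescales $\Delta$.

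**Theorem 5.** *Let $m$ be even, $\lambda\le\delta\le L-\lambda$ and $\lambda\epsilon\le1/144$. Put $R=\sqrt{\delta/\lambda}\,\log(1/\lambda\epsilon)$. For $\delta$-related Hessians, the optimal one-round cost of accuracy $\epsilon$ is*

$$\Omega\big(d^{\,2-1/\lceil R/10\rceil}\big)\qquad\text{and}\qquad O\big(d^{\,2-1/\lceil R\rceil}\big).$$

The quantity $R$ has the form of the round lower bound that [3] proves under a span condition. Here it determines the exponent for unrestricted one-round algorithms.

## 5 Summary and Open Questions

In one round, the minimum of a distributed strongly convex quadratic is polynomially cheaper to estimate than its minimizer. For two machines we determined the cost at every fixed accuracy below $\epsilon_0$, except at the thresholds $\epsilon_k$ themselves.

The main open question is whether the product $kT$ in Thm. 4 is optimal, since we prove no lower bound for $T\ge2$. It would also be interesting to close the factor $1+1/\kappa$ for $m>2$, and to treat randomly partitioned data, which our hard instances do not model.

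## A Proofs

### A.1 Proof of Thm. 1

We begin with three tools that are used in all of our algorithms.

*Linear terms.* Using a net of the ball, each machine can send $b_i$ to within a constant $\zeta$ in $O(d)$ bits. Averaging and projecting onto the unit ball gives a vector within $\zeta$ of $g$. Using this vector in place of $g$ changes $\Delta$ by at most $\zeta/\lambda$. Our accuracy requirements all have slack, so we may assume that the designated machine knows $g$.

*Rounding.* Let $[v]$ be obtained by rounding each coordinate of $v$ to an adjacent integer, independently and without bias. Its covariance is at most $I/4$, and $\|[v]\|\le\|v\|+\sqrt d$. If $\|v\|\le a\sqrt d$, then $\|[v]\|_1\le(a+1)d$, so a unary code describes $[v]$ in $(a+3)d$ bits.

*Sketches.* A random $d\times d$ matrix $\hat M$ is a *$\tau$-sketch* of $M$ if $\mathbb E\hat M=M$ and $\operatorname{Var}(u^\top\hat Mv)\le\tau$ for all fixed unit vectors $u,v$. Multiplying both $\hat M$ and $M$ by a fixed contraction preserves this property. Averaging $p$ independent copies divides $\tau$ by $p$.

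**Lemma 1.** *Let $j\le k$, and let $\hat M_1,\dots,\hat M_j$ be independent $\tau$-sketches of contractions $M_1,\dots,M_j$. Suppose that $\tau\le\alpha d^{1/k-1}$ with $\alpha\le1$. Then for unit vectors $u,v$, the variable $u^\top\hat M_1\cdots\hat M_jv$ has mean $u^\top M_1\cdots M_jv$ and variance at most $2^k\alpha$.*

*Proof.* Write $\hat M_i=M_i+E_i$ and expand the product. Distinct terms are orthogonal in $L^2$, because some centered factor $E_i$ occurs in exactly one of them.

For a fixed vector $w$ we have $\mathbb E(u^\top E_iw)^2\le\tau\|w\|^2$. Summing over a basis gives $\mathbb E\|E_iw\|^2\le\tau d\|w\|^2$. Consider a term with $s\ge1$ centered factors. Apply the first bound to the leftmost one and the second bound to the others. The second moment of the term is then at most $\tau^sd^{s-1}\le\alpha^sd^{s/k-1}\le\alpha$. There are fewer than $2^k$ such terms. ∎

We now construct the approximation. For two machines, $\Delta=g^\top(A_1+A_2)^{-1}g$. Put $s=\sqrt{\lambda L}=\lambda\frac{1+\rho}{1-\rho}$ and $r=\rho^2$, and define

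$$X=\rho^{-1}(sI-A_1)(sI+A_1)^{-1},\qquad Y=\rho^{-1}(sI-A_2)(sI+A_2)^{-1}.$$

These are symmetric contractions. We have $I+\rho X=2s(sI+A_1)^{-1}$, and likewise for $Y$. Moreover,

$$2s(A_1+A_2)=(sI+A_1)(I-rXY)(sI+A_2).$$

Invert this identity and substitute $I+\rho X=(I-rXY)+\rho X(I+\rho Y)$. With $Z=XY$, we obtain

$$2s(A_1+A_2)^{-1}=(I+\rho Y)+\rho\,(I+\rho Y)(I-rZ)^{-1}X(I+\rho Y). \tag{5}$$

The polynomial $q(z)=\sum_{j=0}^{k-1}r^jz^j+\frac{r^{k+1}}{1-r^2}z^{k-1}$ has degree $k-1$ and satisfies

$$\frac1{1-rz}-q(z)=\frac{r^k}{1-r^2}\,z^{k-1}\,\frac{z-r}{1-rz}.$$

The matrix $(Z-rI)(I-rZ)^{-1}$ is a contraction, since for every $v$,

$$\|(I-rZ)v\|^2-\|(Z-rI)v\|^2=(1-r^2)\big(\|v\|^2-\|Zv\|^2\big)\ge0.$$

Hence replacing $(I-rZ)^{-1}$ by $q(Z)$ in (5) changes $\Delta$ by at most

$$\frac{\rho(1+\rho)^2}{2s}\cdot\frac{r^k}{1-r^2}=\frac{\rho^{2k+1}}{2\lambda(1+\rho^2)}=\epsilon_k.$$

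Let $u=(I+\rho Y)g$, which has norm at most $2$. The approximation of $\Delta$ consists of a term known to machine 2, plus a fixed linear combination of the numbers $u^\top(XY)^jXu$ for $0\le j<k$. Each of these contains at most $k$ copies of $X$.

To sketch $X$, machine 1 draws a uniform $\xi\in\{\pm1\}^d$ and sends $\xi$ and $[X\xi]$, using $5d$ bits. The matrix $[X\xi]\xi^\top$ has mean $X$. Since $\mathbb E(v^\top\xi)^4\le3\|v\|^4$, for unit vectors $v,v'$ we have

$$\mathbb E\,(v^\top[X\xi])^2(\xi^\top v')^2\le\mathbb E\Big[\big((v^\top X\xi)^2+\tfrac14\big)(\xi^\top v')^2\Big]\le4.$$

Thus $k$ batches of $\lceil4d^{1-1/k}/\alpha\rceil$ such messages give $k$ independent sketches that satisfy the hypothesis of Lemma 1. Machine 2 can therefore estimate the approximation without bias and with standard deviation $O(\sqrt\alpha)$. For a sufficiently small constant $\alpha$, Chebyshev's inequality gives accuracy $\epsilon$. ∎

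### A.2 Proof of Thm. 2

Give one function to half of the machines, and a second function to the other half, including the designated machine. Alice simulates the first half and Bob the second. It therefore suffices to treat $m=2$. We always take $b_1=0$ and $b_2=2g$, with $\|g\|=1$.

For $k=1$, let $A_1$ be diagonal with entries in $\{\lambda,L\}$, let $A_2=\lambda I$, and let $g=e_j$. Then $\Delta$ equals $1/(2\lambda)$ or $1/(\lambda+L)$, according to the $j$-th entry of $A_1$. These values differ by $2\epsilon_0$. The algorithm thus solves the index problem, in which Bob must recover a bit of his choice from Alice's $d$-bit string. This requires $\Omega(d)$ bits [13].

Now let $k\ge2$ and $n=\lfloor d/2k\rfloor$. We use $k$ layers, numbered $0,\dots,k-1$, each a copy of $\mathbb R^{2n}$. On any remaining coordinates, both Hessians equal $\lambda I$ and $g$ vanishes.

Write the product in (4) as $W=M_{2k-1}\cdots M_1$. Alice knows the factors of odd index, and Bob those of even index. For $1\le j<k$, define

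$$O_j=\begin{pmatrix}M_j&0\\0&M_{2k-j}^\top\end{pmatrix},\qquad S=\begin{pmatrix}0&M_k^\top\\M_k&0\end{pmatrix},\qquad J=\begin{pmatrix}0&W^\top\\W&0\end{pmatrix}.$$

With $O=O_{k-1}\cdots O_1$, we have $O^\top SO=J$. Let $r=\rho^2$ and $\beta=\sqrt{1-r^2}$, and define the following links:

- Link $0$ is the identity on layer $0$.
- Link $1$ is $\begin{pmatrix}rI&\beta O_1^\top\\\beta O_1&-rI\end{pmatrix}$ on layers $0,1$.
- For $2\le j<k$, link $j$ is $\begin{pmatrix}0&O_j^\top\\O_j&0\end{pmatrix}$ on layers $j-1,j$.
- Link $k$ is $S$ on layer $k-1$.

Let $X$ be the direct sum of the odd links, and $Y$ the direct sum of the even links. Each covers every layer once, is symmetric, and squares to $I$. Alice knows $X$ and Bob knows $Y$. With $h=(L-\lambda)/2$, set

$$A_1=\tfrac{L+\lambda}2I-hX,\qquad A_2=\tfrac{L+\lambda}2I-hY.$$

Both matrices have all their eigenvalues in $\{\lambda,L\}$.

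**Lemma 2.** *The diagonal block of $(A_1+A_2)^{-1}$ on layer $0$ equals $\Delta_0I+\epsilon_{k-1}J$, where $\Delta_0=\frac{1-\rho+\rho^2}{2\lambda(1+\rho^2)}$.*

*Proof.* We have $A_1+A_2=h\big((\rho+\rho^{-1})I-X-Y\big)$ and $h=2\lambda\rho/(1-\rho)^2$. Change basis by $\operatorname{diag}(I,O_1,O_2O_1,\dots,O)$. This fixes layer $0$, replaces each $O_j$ by $I$, and replaces $S$ by $J$.

Each eigenvector of $J$, with eigenvalue $\omega\in\{\pm1\}$, now gives a $k$-dimensional invariant subspace. On it, $X+Y$ is the tridiagonal matrix $\Gamma$ with off-diagonal $(\beta,1,\dots,1)$ and diagonal $(1+r,-r,0,\dots,0)+(0,\dots,0,\omega)$.

Put $E=1-\rho+\rho^2+\omega\rho^{2k-1}$, and define

$$v_0=\frac{(1+\rho)E}\beta,\qquad v_j=\rho^j+\omega\rho^{2k-1-j}\quad(1\le j\le k).$$

Note that $v_k=\omega v_{k-1}$. Apply $(\rho+\rho^{-1})I-\Gamma$ to $(v_0,\dots,v_{k-1})$. The coordinates $j\ge2$ vanish, because $(\rho+\rho^{-1})v_j=v_{j-1}+v_{j+1}$. Coordinate $1$ vanishes because

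$$(\rho+\rho^{-1}+r)v_1-v_2=1+\omega\rho^{2k-1}+rv_1=(1+\rho)E=\beta v_0.$$

Coordinate $0$, multiplied by $\beta$, equals

$$\frac{(1-\rho)(1+\rho^2)}\rho(1+\rho)E-(1-\rho^4)v_1=\frac{(1-\rho^4)(1-\rho)}\rho.$$

The $(0,0)$ entry of $(A_1+A_2)^{-1}$ on this subspace is therefore

$$\frac1h\cdot\frac{\rho(1+\rho)E}{(1-\rho^4)(1-\rho)}=\frac E{2\lambda(1+\rho^2)}=\Delta_0+\omega\epsilon_{k-1}.\qquad∎$$

Let $\eta=1-\gamma/2$. Bob takes $g$ to be $(x,y)/\|(x,y)\|$ on layer $0$, and zero elsewhere. By Lemma 2,

$$\sigma(\Delta-\Delta_0)=\epsilon_{k-1}\cdot\frac{2\sigma\,y^\top Wx}{\|x\|^2+\|y\|^2}.$$

The law of the fraction depends only on $n$ and $\eta$, and the fraction tends to $\eta$ in probability. Once $n$ exceeds a constant depending on $\gamma$, it is greater than $1-\gamma$ with probability at least $0.95$. The sign of $\hat\Delta-\Delta_0$ then equals $\sigma$ with probability at least $2/3-0.05>0.6$. Thm. 3 gives a cost of at least $c_\eta n^{2-1/k}$, and $n\ge d/4k$. ∎

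### A.3 Proof of Thm. 3

Let $n\ge4$, and let $\mu$ be Haar measure on $SO(n)^k$. We equip this group with the Riemannian metric induced by the Frobenius inner product. We use two standard facts.

*Concentration.* The Ricci curvature of $SO(n)^k$ is $(n-2)/4$. By the Bakry–Émery criterion and Herbst's argument [16, Ch. 5], every smooth $f$ whose gradient has norm at most $\Lambda$ satisfies

$$\log\mathbb E_\mu e^f\le\mathbb E_\mu f+\frac{2\Lambda^2}{n-2}\le\mathbb E_\mu f+\frac{4\Lambda^2}n.$$

Suppose that a probability measure $\nu$ has $d\nu/d\mu\le e^{pn}$. Then for every $\theta>0$,

$$\theta^{-1}\log\mathbb E_\nu e^{\theta f}\le\mathbb E_\mu f+pn/\theta+4\theta\Lambda^2/n.$$

By Jensen's inequality, the left side is at least $\mathbb E_\nu f$, and for $\theta\ge1$ it is at least $\log\mathbb E_\nu e^f$. The choices $\theta=n\sqrt p/(2\Lambda)$ and $\theta=1+n\sqrt p/(2\Lambda)$ give, respectively,

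$$\mathbb E_\nu f\le\mathbb E_\mu f+4\Lambda\sqrt p, \tag{6}$$

$$\log\mathbb E_\nu e^f\le\mathbb E_\mu f+4\Lambda\sqrt p+4\Lambda^2/n. \tag{7}$$

*Spherical harmonics.* Let $\pi_\ell$ be the orthogonal representation of $SO(n)$ on homogeneous harmonic polynomials of degree $\ell$. Denote its character by $\chi_\ell$ and its dimension by $N_\ell$. It is irreducible over $\mathbb C$, and nontrivial for $\ell\ge1$. The decomposition $\operatorname{Sym}^\ell=\pi_\ell\oplus\operatorname{Sym}^{\ell-2}$ gives, for $|t|<1$,

$$\sum_{\ell\ge0}t^\ell\chi_\ell(Q)=\frac{1-t^2}{\det(I-tQ)}. \tag{8}$$

The series converges absolutely and uniformly in $Q$, since $|\chi_\ell|\le N_\ell$. For Haar distributed $V$, Schur's lemma gives

$$\mathbb E_V\,\chi_\ell(V^\top QVQ')=\chi_\ell(Q)\chi_\ell(Q')/N_\ell. \tag{9}$$

Finally, $N_\ell$ increases with $\ell$, $N_1=n$, and $N_j\ge\binom{n+j-2}j$. Hence

$$N_\ell\ge(n/j)^j\qquad(1\le j\le\ell). \tag{10}$$

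The following lemma is the main estimate.

**Lemma 3.** *Let $d\nu/d\mu\le e^{pn}$ with $p\ge1$, and let $U,U'$ be independent samples from $\nu$. For every $t\in(0,1)$,*

$$\mathbb E\prod_{i=1}^k\det(I-tU_i^\top U_i')^{-1}\le\exp\left(\frac{80\,kpt}{(1-t)^5}\right).$$

*Proof.* Put $a=1/(1-t)$, and define

$$\phi(U,U')=-\sum_i\log\det(I-tU_i^\top U_i'),\qquad\Psi(U)=\log\mathbb E_{U'\sim\nu}\,e^{\phi(U,U')}.$$

We must bound $\log\mathbb E_\nu e^\Psi$. We first show that $\Psi$ has a small gradient everywhere.

Fix $U$, and fix skew-symmetric matrices $S_i$ with $\sum_i\|S_i\|_F^2=1$. Since $\operatorname{tr}S_i=0$, the derivative of $\phi(\cdot,U')$ in the unit direction $(U_iS_i)_i$ is

$$f(U')=-\sum_i\operatorname{tr}\big[S_i(I-tU_i^\top U_i')^{-1}\big].$$

The corresponding derivative of $\Psi$ is $\mathbb E_{\nu_U}f$, where $\nu_U$ is the probability measure proportional to $e^{\phi(U,\cdot)}\nu$. We make three observations.

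- We have $|\phi|\le kn\log a\le kna$. Hence $d\nu_U/d\mu\le e^{pn+2kna}\le e^{3kapn}$.
- Haar measure is invariant under transposition, so the $\mu$-mean of $(I-tU_i^\top U_i')^{-1}$ is symmetric. Hence $\mathbb E_\mu f=0$.
- For orthogonal $Q,Q'$, the resolvent identity gives $\|(I-tQ)^{-1}-(I-tQ')^{-1}\|_F\le ta^2\|Q-Q'\|_F$. By Cauchy–Schwarz, the gradient of $f$ has norm at most $ta^2$.

Apply (6) to $\pm f$ and $\nu_U$. It follows that the gradient of $\Psi$ has norm at most

$$\Lambda=4ta^2\sqrt{3kap}.$$

Next, by (8), the Haar mean of $\det(I-tQ)^{-1}$ is $1/(1-t^2)$. Therefore

$$\mathbb E_\mu\Psi\le\log\mathbb E_\mu e^\Psi=-k\log(1-t^2)\le kta.$$

Now apply (7) to $\Psi$ and $\nu$. Using $n\ge4$, we get

$$\log\mathbb E_\nu e^\Psi\le kta+28\,ta^{5/2}\sqrt k\,p+48\,t^2a^5kp\le80\,kpta^5.\qquad∎$$

We use the lemma to bound each degree separately. For any $\ell_1,\dots,\ell_k$, the independence of $U$ and $U'$ gives

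$$\mathbb E\prod_i\chi_{\ell_i}(U_i^\top U_i')=\Big\|\mathbb E_\nu\bigotimes_i\pi_{\ell_i}(U_i)\Big\|_F^2\ge0.$$

In particular, we can define $\alpha_\ell\in[0,N_\ell]$ by $\alpha_\ell^k=\mathbb E\prod_i\chi_\ell(U_i^\top U_i')$. Expand the determinants in Lemma 3 using (8). All terms have nonnegative expectation, so we may keep only the one with $\ell_1=\dots=\ell_k=\ell$. This yields

$$\alpha_\ell\le t^{-\ell}\exp\left(\frac{80pt}{(1-t)^5}\right)\qquad(0<t<1). \tag{11}$$

The next lemma relates these numbers to Bob's advantage.

**Lemma 4.** *Draw $U$ from $\nu$ in (4). Let $D(V)$ be the total variation distance between the laws of $(x,y)$ given $(V,\sigma=1)$ and given $(V,\sigma=-1)$. Then*

$$\mathbb E_VD(V)^2\le\frac1{1-\eta^4}\sum_{\ell\ge1}\eta^{2\ell}\frac{\alpha_\ell^k}{N_\ell^{k-1}}.$$

*Proof.* For orthogonal $W$, let $\psi_W$ be the density of $(x,\eta Wx+\sqrt{1-\eta^2}z)$ relative to the standard Gaussian measure on $\mathbb R^{2n}$. Mehler's formula states that

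$$\psi_W(x,y)=\sum_{\mathbf j}\eta^{|\mathbf j|}h_{\mathbf j}(Wx)h_{\mathbf j}(y),$$

where the $h_{\mathbf j}$ are the orthonormal Hermite polynomials. Those of degree $\ell$ span a copy of $\operatorname{Sym}^\ell$. Hence, in the Gaussian $L^2$ space,

$$\langle\psi_W,\psi_{W'}\rangle=\sum_\ell\eta^{2\ell}\operatorname{tr}\operatorname{Sym}^\ell(W^\top W')=\det(I-\eta^2W^\top W')^{-1}.$$

Given $V$ and $\sigma$, the density of $(x,y)$ is $\mathbb E_\nu\psi_{\sigma W}$. Form $W,W'$ from independent $U,U'\sim\nu$ and the same $V$. Cauchy–Schwarz and (8) give

$$D(V)^2\le\tfrac14\big\|\mathbb E_\nu(\psi_W-\psi_{-W})\big\|_{L^2}^2=\frac1{1-\eta^4}\sum_{\ell\text{ odd}}\eta^{2\ell}\,\mathbb E_{U,U'}\chi_\ell(W^\top W').$$

Apply (9) successively to $V_{k-1},\dots,V_1$, using the cyclic invariance of $\chi_\ell$. This gives

$$\mathbb E_V\chi_\ell(W^\top W')=N_\ell^{1-k}\prod_i\chi_\ell(U_i^\top U_i').$$

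Averaging over $U,U'$ and adding the nonnegative terms of even degree proves the lemma. ∎

We can now prove the theorem. By averaging, we may assume that the protocol is deterministic. Suppose that its message has $B\le c_\eta n^{2-1/k}$ bits.

Messages of probability below $2^{-B}/20$ have total probability at most $1/20$. Fix any other message, and let $\nu$ be the conditional law of $U$. Then $d\nu/d\mu\le20\cdot2^B\le e^{pn}$, where $p=1+B/n$. The message depends only on $U$, so Lemma 4 applies after this conditioning. Put

$$P=\left\lceil\frac{80p}{(1-\sqrt\eta)^5}\right\rceil,\qquad\theta=\frac{4P}{n^{1-1/k}}.$$

Since $p/n^{1-1/k}\le c_\eta+n^{-1/2}$, we can choose $c_\eta$ and $n_\eta$, independently of $k$, so that $\theta\le(1-\eta)/25$. For $t\le\sqrt\eta$, (11) gives $\alpha_\ell\le t^{-\ell}e^{Pt}$. We consider two ranges of $\ell$.

For $\ell\le P$, take $t=\sqrt\eta\,\ell/P$. Since $e/\sqrt\eta\le4$, we get $\alpha_\ell\le(4P/\ell)^\ell$. By (10),

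$$\frac{\alpha_\ell^k}{N_\ell^{k-1}}\le\left(\frac{(4P)^k}{\ell\,n^{k-1}}\right)^\ell\le\theta^{2\ell}.$$

For $\ell>P$, take $t=\sqrt\eta$. Using $\alpha_\ell\le N_\ell$, $k\ge2$, and (10) with $j=P$, we get

$$\eta^{2\ell}\frac{\alpha_\ell^k}{N_\ell^{k-1}}\le\eta^{2\ell}\frac{\alpha_\ell^2}{N_\ell}\le\eta^\ell\left(\frac{e^2P}n\right)^P\le\eta^\ell(2\theta)^P\le4\theta^2\eta^\ell.$$

The sum in Lemma 4 is therefore at most $6\theta^2/(1-\eta)$. It follows that

$$\mathbb E_VD(V)\le\frac{\sqrt6\,\theta}{1-\eta}<0.1.$$

Including the rare messages, Bob succeeds with probability at most $\frac12+\frac12(0.1+0.05)<0.6$. ∎

### A.4 Proof of Thm. 4

We use Chebyshev's classical approximation of the reciprocal [17]. For $0<a<b$ and $N\ge0$, there is a polynomial $q$ of degree at most $N$ with

$$\max_{x\in[a,b]}\left|\frac1x-q(x)\right|=\frac{b-a}{2ab}\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^N. \tag{12}$$

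Take $[a,b]=[\lambda,L]$ and $N=2kT$. Then $\frac12g^\top q(H)g$ is within $(1+1/\kappa)\epsilon_{kT}$ of $\Delta$. With $Z=H/L$, it remains to estimate $g^\top Z^jg$ for all $j\le2kT$, with arbitrarily small constant variance.

Draw a shared uniform $\xi\in\{\pm1\}^d$, and set $z_0=z_0'=\xi$. In round $j$, machine $i$ broadcasts $[A_iz_{j-1}/L]$ and $[A_iz'_{j-1}/L]$, using independent roundings. Let $z_j$ and $z_j'$ be the averages of these vectors over the machines. Their norms are at most $(j+1)\sqrt d$, so the cost is $O(d)$.

Let $0\le a,b\le T$. Given $\xi$, the vectors $z_a$ and $z_b'$ are independent, with means $Z^a\xi$ and $Z^b\xi$. The rounding errors are martingale differences and $Z$ is a contraction, so both conditional covariances are at most $TI/4$. Hence $z_az_b'^\top$ has mean $Z^{a+b}$. For unit vectors $u,v$,

$$\mathbb E(u^\top z_a)^2(v^\top z_b')^2\le\mathbb E\Big[\big((u^\top Z^a\xi)^2+\tfrac T4\big)\big((v^\top Z^b\xi)^2+\tfrac T4\big)\Big]\le4T^2.$$

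We thus have a $4T^2$-sketch of every power of $Z$ up to $2T$. Run $k$ independent batches of $O(d^{1-1/k})$ copies of this procedure in parallel. Every $Z^j$ with $j\le2kT$ is a product of $k$ such powers, so Lemma 1 completes the proof. ∎

### A.5 Proof of Thm. 5

*Lower bound.* Hessians with spectrum in $[\lambda,\lambda+\delta]$ are $\delta$-related. Apply Thm. 2 to this class, which has $\kappa=1+\delta/\lambda\ge2$, with $k=\lceil R/10\rceil$. By (2) and (3), its threshold satisfies

$$\epsilon_{k-1}\ge\frac1{12\lambda}e^{-5(k-1)\sqrt{\lambda/\delta}}>\frac{\sqrt{\lambda\epsilon}}{12\lambda}\ge\epsilon.$$

*Upper bound.* As in [22], the designated machine preconditions with $C=A+\delta I$, where $A$ is its own Hessian. We have $H\preceq C\preceq(1+2\delta/\lambda)H$. Put $K=C^{-1/2}HC^{-1/2}$ and $u=C^{-1/2}g$. Then $\Delta=\frac12u^\top K^{-1}u$ and $\|u\|^2\le1/\delta$, and the spectrum of $K$ lies in $[(1+2\delta/\lambda)^{-1},1]$.

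Apply (12) on this interval with degree $k=\lceil R\rceil$. By (3) and $\delta\ge\lambda$, the resulting error in $\Delta$ is at most

$$\frac1{2\delta}\cdot\frac\delta\lambda\,e^{-k\sqrt{\lambda/\delta}}\le\frac\epsilon2.$$

One round of the procedure in A.4 gives an $O(1)$-sketch of $H$, and hence of $K$, at cost $O(d)$. We take $k$ batches of $O(d^{1-1/k})$ copies and apply Lemma 1. ∎

### A.6 Proof of Proposition 1

Let $c=(L+\lambda)/2$ and $a=(L-\lambda)/(240c^2)$. The function $\varphi(w)=a\max\{0,1-4c^2\|w\|^2\}^3$ is twice continuously differentiable, and $\|\nabla^2\varphi\|\le120ac^2=(L-\lambda)/2$.

Choose $2^{\Omega(d)}$ points $p_i$ of norm $1/c$, with pairwise distances at least $1/c$. Given bits $z_i$ on machine 1 and an index $j$ on machine 2, set

$$F_1(w)=\frac c2\|w\|^2+\sum_iz_i\varphi(w-p_i),\qquad F_2(w)=\frac c2\|w\|^2-2c\,p_j^\top w.$$

The supports of the translates of $\varphi$ have disjoint interiors and avoid the origin, so both functions are admissible. Since $\nabla F(p_j)=0$, we have $\Delta=1/(2c)-az_j/2$. Accuracy $a/5$ therefore solves the index problem on $2^{\Omega(d)}$ bits, and the bound follows from [13]. ∎
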